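# MODEL AVERAGING IN FEDERATED AGENT REINFORCEMENT LEARNING IS A QUORUM VOTE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FEDAGENT trains LLM agents on separate clients and averages them. Its clients differ in which tasks they hold, so on a given task the server averages competent agents with incompetent ones. We determine how often the averaged agent succeeds when local training reweights trajectories by their binary outcome and the server averages logits. On a one-token task, the answer is the mean of the clients' log-odds. On long tasks, averaging instead acts as a **vote**. If the clients' token probabilities differ by at most a factor $e^\delta$, a group of clients can enforce success, however poor the others are, exactly when its weight exceeds the **quorum** $\frac1\delta\log\frac{e^\delta-1}{\delta}$. We find the exact worst-case failure probability on both sides of the quorum, and an explicit formula for the success probability as $\delta\to0$. With no bound on disagreement, we find the exact best and worst cases over all tasks. No bound depends on the horizon or the vocabulary. FEDAGENT's default of two clients per round is the critical case of the limiting vote.

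## 1 INTRODUCTION

Federated training lets LLM agents learn from tasks that users do not share. FEDAGENT (Anonymous) does this by running GRPO on a few clients per round and averaging their models. Its authors identify three ways in which clients differ: task *preference*, task *coverage* and task *hardness*. They also stress that one trajectory can contain thousands of tokens. Their convergence theorem measures heterogeneity by a single gradient bound, and does not say what happens to a task that only some clients have learned. This raises a basic question: ***if some of the averaged agents can solve a long task and the others cannot, can their average?***

The usual calculation takes the geometric mean of the clients' *trajectory* distributions. It predicts that the log-odds of success are averaged, so one sufficiently poor client can veto all the others. However, averaging logits takes a geometric mean *token by token*. This is commonly treated as an approximation to the trajectory-level mean (Liu et al., 2024). We show that it obeys a different law, in which what matters is how many clients can solve the task.

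Our contributions are the following:

- We prove an **aggregation law**, which expresses the averaged agent's success probability through the clients' success probabilities alone. Its error amounts to moving at most $\delta/24$ of the averaging weight between two clients (Theorem 1).
- We determine the **exact quorum** and the exact worst-case failure probability for every disagreement level $\delta$ (Theorem 2).
- We determine the **exact best and worst cases** when disagreement is unrestricted (Theorem 3).
- We derive the dynamics over several rounds, and the effects of the number of clients and of the three heterogeneities (Sections 4 and 5).

## 2 ONE ROUND OF FEDAGENT ON A LONG TASK

**Tasks and agents.** Fix a task in a deterministic environment. Its histories $s$ form a rooted tree. Each nonterminal history has finitely many tokens $a$, leading to children $sa$. Each terminal history $\chi$ has a reward $R(\chi)\in\{0,1\}$. An agent gives positive probability to every token. The broadcast agent $\pi$, with trajectory law $P$, terminates almost surely and succeeds with probability $p\in(0,1)$. We write $V(s)$ for its success probability from $s$.

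**Assumption 1** (Outcome reweighting). *Client $k\in\{1,\dots,M\}$ returns the agent $\pi_k$ with trajectory law $P_k(\chi)\propto P(\chi)e^{\beta_kR(\chi)}$, for some gain $\beta_k\in\mathbb R$.*

Exact unclipped GRPO iterates have this form after any number of steps, whether the KL penalty refers to the broadcast agent or to the previous iterate (Mroueh, 2025). Equivalently,

$$\pi_k(a\mid s)=\pi(a\mid s)\,\frac{1+(e^{\beta_k}-1)V(sa)}{1+(e^{\beta_k}-1)V(s)}.\tag{1}$$

Client $k$ succeeds with probability $q_k$, where $\operatorname{logit}q_k=\operatorname{logit}p+\beta_k$. We number the clients so that $q_1\le\dots\le q_M$.

**Assumption 2** (Logit averaging). *The server forms the agent $\bar\pi(a\mid s)\propto\prod_k\pi_k(a\mid s)^{w_k}$, where $w_k>0$ and $\sum_kw_k=1$.*

With $w_k=1/M$, this is FEDAGENT's parameter average whenever the logits are affine in the trained parameters. Our object of study is the success probability $\bar q$ of $\bar\pi$. On a one-token task, $\operatorname{logit}\bar q=\sum_kw_k\operatorname{logit}q_k$. We call this the *mean rule*.

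**Disagreement.** For $\delta>0$, a history $s$ is *$\delta$-regular* if $\pi_j(a\mid s)\le e^\delta\pi_k(a\mid s)$ for all $j,k,a$. Let $\nu_\delta$ be the probability that $\bar\pi$ ever visits a history that is not $\delta$-regular. This term accommodates, for example, a forced final decision at a length limit.

Small disagreement per token is compatible with any gap in competence. For any $q_1<q_M$, put $n=\lceil(\operatorname{logit}q_M-\operatorname{logit}q_1)/\delta\rceil$. Lemma 5 gives a task with $\nu_\delta=0$ on which $\bar\pi$ uses at most $n^2+1$ tokens in expectation.

## 3 THEORETICAL ANALYSIS ON AGGREGATION

Let $\Lambda(x)=\log\frac{e^x-1}{x}$, with $\Lambda(0)=0$. Define the **quorum** and its excess over one half by

$$\alpha^\star(\delta)=\frac{\Lambda(\delta)}{\delta},\qquad\kappa(\delta)=\alpha^\star(\delta)-\frac12 .$$

Since $\Lambda(x)=\log\mathbb E e^{xU}$ for $U$ uniform on $[0,1]$, the quorum increases from $1/2$ to $1$. The inequality $\sinh(x)/x\le e^{x^2/6}$ gives $\kappa(\delta)\le\delta/24$. For any real weights summing to one, define

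$$Q(w)=\frac{\int_0^1\prod_k(1-q_k+q_kt)^{-2w_k}\,dt}{\int_0^\infty\prod_k(1-q_k+q_kt)^{-2w_k}\,dt}.$$

**Theorem 1** (Aggregation law). *Let $w^-$ be obtained from $w$ by moving weight $\kappa(\delta)$ from client $M$ to client $1$, and let $w^+$ be obtained by the opposite move. Negative entries are allowed. Under Assumptions 1 and 2,*

$$Q(w^-)-\nu_\delta\;\le\;\bar q\;\le\;Q(w^+)+\nu_\delta .$$

*For each $\delta$, the statement is false with any smaller constant in place of $\kappa(\delta)$.*

**Remark.** As $\delta$ and $\nu_\delta$ vanish, $\bar q$ tends to $Q(w)$, whatever the structure of the task. Put

$$\lambda_-=\frac{1-q_M}{1-q_1},\qquad\lambda_+=\frac{q_M}{q_1}.$$

Suppose that weight $\alpha$ sits at $q_M$ and the rest at $q_1<q_M$. Substitution (6) below gives

$$Q=\frac{1-\lambda_-^{1-2\alpha}}{\lambda_+^{1-2\alpha}-\lambda_-^{1-2\alpha}}\quad(\alpha\ne\tfrac12),\qquad Q=\frac{\log(1-q_1)-\log(1-q_M)}{\operatorname{logit}q_M-\operatorname{logit}q_1}\quad(\alpha=\tfrac12).\tag{2}$$

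For $\alpha\in(0,1)$, let $\rho=\rho(\alpha,\delta)$ be the unique solution of

$$\alpha\delta+\Lambda(-\rho\delta)=\Lambda(\delta),\tag{3}$$

and let $\rho_+=\max(\rho,0)$. Lemma 4 shows that $\rho>0$ exactly when $\alpha>\alpha^\star(\delta)$, and that $2(\alpha-\alpha^\star(\delta))\le\rho\le2\alpha-1$.

**Theorem 2** (Exact quorum). *Let $\alpha,\varepsilon\in(0,1)$. Under Assumptions 1 and 2, suppose that clients of total weight $\alpha$ each succeed with probability at least $1-\varepsilon$. Then, whatever the other clients' success probabilities,*

$$\bar q\;\ge\;1-\varepsilon^{\rho_+}-\nu_\delta .$$

*The infimum of $\bar q$ over all such clients and all tasks with $\nu_\delta=0$ equals $1-\varepsilon^{\rho_+}$. In particular, it is zero exactly when $\alpha\le\alpha^\star(\delta)$. The same statements hold with success and failure exchanged.*

**Remark.** Theorem 2 has three main implications.

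1. **The median replaces the mean.** Take $M$ odd, equal weights, $\delta<12/M$ and $\nu_\delta=0$, so that every majority is a quorum. Let $\operatorname{logit}q_k=Bz_k$ with $z_k\ne0$ and $B\to\infty$. Then $\bar q$ tends to $1$ or $0$ according to the sign of the *median* of the $z_k$. Under the mean rule, the sign of their mean decides.
2. **The quorum grows slowly.** For $e^\delta=1.5,\ 2,\ 10,\ 100$ it is approximately $0.517,\ 0.529,\ 0.592,\ 0.666$.
3. **Part of the guarantee needs neither Assumption 1 nor determinism.** Suppose that weight $\alpha>\alpha^\star(\delta)$ is placed on an arbitrary agent $\pi'\le e^\delta\pi$, with law $P'$, and the rest on $\pi$. Then any set of terminal histories on which $P'\le\varepsilon P$ pointwise has probability at most $\varepsilon^\rho$ under $\bar\pi$.

**Theorem 3** (Unrestricted disagreement). *Fix all $q_k$ and $w_k$. Over all tasks satisfying Assumptions 1 and 2,*

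$$\inf\bar q=1-\exp\Big(-\int_0^1\prod_k\Big(t+\frac{1-q_k}{q_k}\Big)^{-w_k}dt\Big),\qquad\sup\bar q=\exp\Big(-\int_0^1\prod_k\Big(t+\frac{q_k}{1-q_k}\Big)^{-w_k}dt\Big).$$

*Both are approached by finite-horizon tasks with two tokens per step.*

**Remark.** The worst task for averaging is a long search, in which each step offers a small chance of immediate success. The best is a long routine, in which each step carries a small risk of immediate failure. For two equally weighted clients with success probabilities $10^{-4}$ and $0.99$, the formulas give:

| Worst task | One token (mean rule) | Small disagreement | Best task |
|---|---|---|---|
| 0.018 | 0.09 | 0.33 | 0.82 |

## 4 IMPACT OF DECENTRALIZED SETTINGS

**Setup.** Call $\sup_{s,a}|V(sa)-V(s)|$ the *resolution* of a task. It measures how much one token can matter. For given gains and weights, put

$$\bar\beta=\sum_kw_k\beta_k,\qquad\Phi(v)=\prod_k\big(1+(e^{\beta_k}-1)v\big)^{w_k},\qquad F(p)=\frac{\int_0^p\Phi(v)^{-2}dv}{\int_0^1\Phi(v)^{-2}dv}.$$

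Let $G_{\rm hard}$ and $G_{\rm easy}$ be the limits of the log-odds gain $\operatorname{logit}F(p)-\operatorname{logit}p$ as $p\to0$ and $p\to1$, respectively.

**Corollary 1** (Several rounds). *Fix the gains and weights of $T$ rounds satisfying Assumptions 1 and 2, and let $F_1,\dots,F_T$ be the corresponding maps. As the initial resolution tends to zero, the final success probability tends to $F_T\circ\dots\circ F_1(p)$. In each round,*

$$G_{\rm hard}=-\log\int_0^1\Phi^{-2},\qquad G_{\rm hard}+G_{\rm easy}=2\bar\beta,\qquad G_{\rm hard}\ge\bar\beta .$$

*The inequality is strict unless all gains are equal. If all gains are nonnegative, then $G_{\rm hard}\le2\bar\beta$.*

**Result Analysis.** Consider a hard task held by one of $K$ clients. This client gains $\beta>0$ when selected, and the others gain nothing. The server selects $M$ clients uniformly. Under the mean rule, the expected gain per round is $\beta/K$ for every $M$. By Corollary 1, the expected value of $G_{\rm hard}$ is

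$$\frac\beta K\ \text{ for }M=1,\qquad\frac2K\log\frac{e^\beta-1}{\beta}\ \text{ for }M=2,\qquad\text{at most }\frac{2\beta}K\ \text{ for all }M.$$

For large $\beta$, **a second client per round nearly doubles the progress on rare hard tasks, and further clients add only a lower-order amount**. The FEDAGENT experiments on ALFWorld favor two clients over one and over four. Our result is consistent with the first comparison, but does not predict that four is worse.

## 5 IMPACT OF THE THREE HETEROGENEITIES

**Setup.** We work in the limit of small disagreement. We model coverage by the weight $\alpha$ of the selected clients that hold the task, hardness by $p$, and preference by the spread of the gains at a fixed mean.

**Coverage and Hardness.** Let the holders reach success $1-\varepsilon$ while the other clients stay at $p$. As $p\to0$, equation (2) gives

$$Q\to1-\varepsilon^{2\alpha-1}\ \ (\alpha>\tfrac12),\qquad Q\sim\frac{\log(1/\varepsilon)}{\log(1/p)}\ \ (\alpha=\tfrac12),\qquad Q=\Theta(p^{1-2\alpha})\ \ (\alpha<\tfrac12).$$

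The mean rule predicts $\Theta(p^{1-\alpha})$ in all three cases. Thus **a skill learned by a majority survives averaging at any level of hardness**. With two clients per round and one holder, the loss is only logarithmic. With three or more clients and one holder, it is polynomial.

**Preference.** By Corollary 1, **unequal training speeds up the hardest tasks and slows down the nearly solved ones by exactly the same amount in log-odds**. The mean rule sees neither effect.

## 6 RELATED WORK

FEDAGENT builds on federated averaging (McMahan et al., 2017). Recent federated GRPO methods adapt the aggregation (Chen et al., 2026) or coordinate clients through public data (Nayak et al., 2026). Mustafaoglu et al. (2026) prove that averaging natural parameters preserves a KL-penalized surrogate objective. Our results concern the true success probability.

The closest setting is logit interpolation. Liu et al. (2024) show that KL-regularized optima are trajectory-level geometric mixtures, and introduce the token-level mixture as an approximation. Shi et al. (2024) and Hamidieh et al. (2026) compose several policies using such identities, and Kurennoy et al. (2026) study samplers for the trajectory-level product. For binary rewards, that product gives the mean rule. We know of no earlier sharp bounds on the success probability of the token-level mixture.

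For diffusion models, guidance is known not to sample the corresponding product distribution (Bradley & Nakkiran, 2024). Li & Jiao (2025) show that guidance beyond conditioning decreases the expected reciprocal class probability. Their argument is a continuous-time relative of our negative-power supermartingale.

Our tools are classical. The limit $Q$ is a ratio of scale-function increments, and its threshold $1/2$ corresponds to the critical dimension two for a Bessel process of dimension $1+2\alpha$ (Revuz & Yor, 1999). Equation (3) plays the role of the Cramér–Lundberg equation of ruin theory. Proving sharp martingale inequalities by exhibiting special functions is Burkholder's method (Osękowski, 2012).

## 7 CONCLUSION

When competence is spread over many tokens, averaging agents acts as a vote with quorum $\frac1\delta\log\frac{e^\delta-1}{\delta}$. We determined its worst-case outcome exactly, together with its limiting law and the extremes over all tasks. The results concern idealized local training and logit averaging. Sampling noise and the nonlinear dependence of logits on parameters lie outside the model, and we have not tested the predictions on trained LLMs.

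## A PROOFS OF THE AGGREGATION RESULTS

### A.1 PROOF SKETCH

**(1) Reduction to one dimension.** The likelihood ratio $h$ of the strongest client to the weakest is a martingale under the weakest. Its terminal value records the outcome. The averaged agent reweights each step by a concave function $\varphi(h)$.

**(2) Special functions.** For each theorem, we find an increasing function of $h$ that is a submartingale under the averaged agent. Optional stopping then bounds $\bar q$ from below.

**(3) Extremal tasks.** The worst tasks make the largest permitted upward jump with small probability, and otherwise move slightly down. Upper bounds follow by exchanging success and failure.

### A.2 A MORE DETAILED PROOF

If $q_1=q_M$, all clients coincide and every formula in Theorems 1 and 3 equals $q_1$. So assume $q_1<q_M$.

**A. Reduction to one dimension.** Write $P_k(s)$ for the probability that $\pi_k$ reaches $s$, and put $h(s)=P_M(s)/P_1(s)$. Then $h$ equals $1$ at the root, $\lambda_+$ at successes and $\lambda_-$ at failures. It takes values in $[\lambda_-,\lambda_+]$ and satisfies

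$$\sum_a\pi_1(a\mid s)h(sa)=h(s).\tag{4}$$

At a $\delta$-regular history, $h(sa)\le e^\delta h(s)$.

All clients have the same trajectory law given the outcome. Hence $P_k=(1-c_k)P_1+c_kP_M$, where $c_k=(q_k-q_1)/(q_M-q_1)\in[0,1]$. Therefore

$$\bar\pi(a\mid s)\propto\pi_1(a\mid s)\,\varphi(h(sa)),\qquad\varphi(h)=\prod_k(1-c_k+c_kh)^{w_k}.\tag{5}$$

The function $\varphi$ is smooth and positive, with $\varphi'>0$ and $\varphi(1)=1$. It is concave, being a geometric mean of affine functions. Also, $x\mapsto\log\varphi(e^x)$ is convex.

Let $D_k=1-q_k+q_kt$. The substitution $h=D_M/D_1$ maps $t=0,1,\infty$ to $h=\lambda_-,1,\lambda_+$, and gives

$$\varphi(h)=\frac{\prod_kD_k^{w_k}}{D_1},\qquad dh=\frac{q_M-q_1}{D_1^2}\,dt,\qquad\lambda_+-h=\frac{q_M-q_1}{q_1D_1}.\tag{6}$$

**Lemma 1** (Termination). *The agent $\bar\pi$ terminates almost surely, and $\bar q\ge q_1$.*

*Proof.* Let $\sigma^2(s)$ be the variance of $h(sa)$ under $\pi_1(\cdot\mid s)$. By (4) and (5), the drift of $h$ under $\bar\pi$ is

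$$\frac{\operatorname{Cov}_{\pi_1}\big(\varphi(h(sa)),h(sa)\big)}{\mathbb E_{\pi_1}\varphi(h(sa))}\ \ge\ \frac{\min\varphi'}{\max\varphi}\,\sigma^2(s).$$

Since $h$ is bounded, $\sum_i\sigma^2(s_i)<\infty$ almost surely along the trajectory $(s_i)$ of $\bar\pi$.

Let $Z(s)=\mathbb E_{\pi_1}\varphi(h(sa))/\varphi(h(s))\in(0,1]$. Taylor's theorem and (4) give $1-Z(s)\le C\sigma^2(s)$ for a constant $C$. So $\prod_iZ(s_i)>0$ almost surely.

The agent $\bar\pi$ reaches $s_n$ with probability $P_1(s_n)\varphi(h(s_n))/\prod_{i<n}Z(s_i)$. Fix $z>0$. The probability that it runs beyond step $n$ with this product at least $z$ is at most $(\max\varphi/z)\,P_1(\text{length}>n)$. Letting $n\to\infty$ and then $z\to0$ proves termination.

Finally, $h$ is a bounded submartingale, so $\bar q\lambda_++(1-\bar q)\lambda_-\ge1$. This is equivalent to $\bar q\ge q_1$. □

**Lemma 2** (Comparison). *Let $u$ be continuous and strictly increasing on $[\lambda_-,\lambda_+]$, and differentiable in the interior. Suppose that $u(h)$ has nonnegative drift under $\bar\pi$ outside a set of histories that $\bar\pi$ visits with probability $\nu$. Then*

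$$\bar q\ge\frac{u(1)-u(\lambda_-)}{u(\lambda_+)-u(\lambda_-)}-\nu.$$

*The drift at $s$ is nonnegative if $h=h(s)$ is an endpoint, or if every $y=h(sa)$ satisfies*

$$\varphi(y)\big(u(y)-u(h)\big)\ \ge\ \varphi(h)u'(h)(y-h).\tag{7}$$

*Proof.* Rescale $u$ to have range $[0,1]$, and stop at termination or on entering the exceptional set. Optional stopping gives $u(1)\le\bar q+\nu$. If $h(s)$ is an endpoint, (4) forces $h(sa)=h(s)$ for all $a$. Otherwise, average (7) under $\pi_1(\cdot\mid s)$. The right side vanishes by (4), and the left side is a positive multiple of the drift by (5). □

**B. Two one-step inequalities.**

**Lemma 3** (General weights). *Let $u'(h)=h^{2\kappa}\varphi(h)^{-2}$ with $\kappa=\kappa(\delta)$. Then (7) holds whenever $y\le e^\delta h$.*

*Proof.* First let $y<h$. On $[y,h]$, the function $\varphi$ lies above its chord $L$. Hence

$$u(h)-u(y)\le h^{2\kappa}\int_y^hL(z)^{-2}dz=\frac{h^{2\kappa}(h-y)}{\varphi(y)\varphi(h)},$$

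which is (7).

Now let $y=he^d$ with $0<d\le\delta$, and define $b$ by $\varphi(y)=e^{bd}\varphi(h)$. Convexity of $\log\varphi(e^x)$ gives $\varphi(he^x)\le e^{bx}\varphi(h)$ for $0\le x\le d$. Therefore

$$\frac{\varphi(y)(u(y)-u(h))}{h\,\varphi(h)u'(h)}\ \ge\ \int_0^de^{bd+(1+2\kappa-2b)x}dx\ \ge\ d\,e^{\alpha^\star(\delta)d}\ \ge\ d\,e^{\alpha^\star(d)d}=e^d-1 .$$

The second step is Jensen's inequality, in which $b$ cancels. The third is monotonicity of $\alpha^\star$. This is (7). □

**Lemma 4** (Exact exponent). *Equation (3) has a unique solution $\rho$. It satisfies $|\rho|<1$ and $2(\alpha-\alpha^\star)\le\rho\le2\alpha-1$, and it is positive exactly when $\alpha>\alpha^\star$. If $\rho>0$, then*

$$e^{\alpha d}\,\frac{1-e^{-\rho d}}{\rho}\ \ge\ e^d-1\qquad\text{for all }d\le\delta.\tag{8}$$

*Proof.* The function $r\mapsto\alpha\delta+\Lambda(-r\delta)-\Lambda(\delta)$ is strictly decreasing. Its values at $r=-1,0,1$ are $\alpha\delta$, $(\alpha-\alpha^\star)\delta$ and $(\alpha-1)\delta$. This gives existence, uniqueness, $|\rho|<1$ and the sign of $\rho$.

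The function $\Lambda(x)-x/2=\log\frac{\sinh(x/2)}{x/2}$ is even, nonnegative and increasing in $|x|$. So $0\le\Lambda(-\rho\delta)+\rho\delta/2\le\kappa\delta$. Inserting this in (3) gives the two bounds.

Let $f(d)=\alpha d+\Lambda(-\rho d)-\Lambda(d)$. The function

$$x^2\Lambda''(x)=1-\frac{(x/2)^2}{\sinh^2(x/2)}$$

is even and increasing in $|x|$. As $|\rho|<1$, it follows that $f$ is concave on $\mathbb R$. Since $f(0)=f(\delta)=0$, we have $f\le0$ on $(-\infty,0]$ and $f\ge0$ on $[0,\delta]$. The left side of (8) equals $e^{f(d)}(e^d-1)$, which proves (8). □

**C. Building tasks.** Take any finitely branching martingale in $[\lambda_-,\lambda_+]$ that starts at $1$ and almost surely reaches an endpoint. Use its paths as histories and its transition probabilities as $\pi=\pi_1$. Declare success at $\lambda_+$ and failure at $\lambda_-$. The success probability is $(1-\lambda_-)/(\lambda_+-\lambda_-)=q_1$. Define the other clients by Assumption 1. Their likelihood ratio $h$ is the given martingale, since both are bounded martingales with the same terminal values. So every such martingale is a task. With two children per history, it suffices to specify their values, because (4) determines the probabilities.

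**Lemma 5** (Short regular tasks). *Let $n=\lceil\log(\lambda_+/\lambda_-)/\delta\rceil$. There is a task with $\nu_\delta=0$ on which $\bar\pi$ has expected length at most $n^2+1$. For each integer $j\ge1$, there is a task of horizon at most $2jn^2+2$ with $\nu_\delta\le2^{-j}$.*

*Proof.* Put $r=(\lambda_+/\lambda_-)^{1/n}\le e^\delta$. Let $h$ move between neighbors on the grid $\lambda_-r^i$, $0\le i\le n$. If $1$ is not a grid point, the first step goes to the two adjacent ones. Each ratio $\pi_k/\pi_1$ lies between $1$ and $\pi_M/\pi_1$, so all histories are $\delta$-regular.

Under $\bar\pi$, the odds of an upward step are $r^{-1}\varphi(hr)/\varphi(h/r)$. They are nondecreasing in $h$, by convexity of $\log\varphi(e^x)$. So there is $c\in[0,n]$ such that the grid index $I$ never drifts towards $c$. Then $(I-c)^2$ has drift at least $1$, and the expected absorption time from any grid point is at most $n^2$.

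By Markov's inequality, each block of $2n^2$ steps ends the task with conditional probability at least $1/2$. After $j$ blocks, finish with one jump to the endpoints. □

**D. Proof of Theorem 1.** Apply Lemma 2 with the function of Lemma 3 and $\nu=\nu_\delta$. By (6),

$$h^{2\kappa}\varphi(h)^{-2}\,dh=(q_M-q_1)\prod_kD_k^{-2w_k^-}\,dt .$$

This gives the lower bound.

Now exchange success and failure. This replaces each $q_k$ by $1-q_k$, reverses the order of the clients, and replaces $\bar q$ by $1-\bar q$ (Lemma 1). The substitution $t\mapsto1/t$ shows that it replaces $Q$ by $1-Q$. The upper bound follows. Optimality of $\kappa(\delta)$ is proved at the end of Step E.

**E. Proof of Theorem 2.**

*Lower bound.* The bound is trivial if $\rho\le0$. If $q_1\ge1-\varepsilon$, it follows from $\bar q\ge q_1$ and $\rho<1$. Otherwise put

$$c=\frac{1-\varepsilon-q_1}{q_M-q_1}\in(0,1],\qquad g=1-c+ch .$$

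Then $g$ is a martingale under $\pi_1$, and $g(sa)\le e^\delta g(s)$ at regular histories.

Each client in the given group has $c_k\ge c$, so $(1-c_k+c_kh)/g$ is nondecreasing in $h$. Hence $\varphi=g^\alpha\psi$, where $\psi$ is positive and nondecreasing in $h$. At a regular history, write $g(sa)=e^dg(s)$. Monotonicity of $\psi$, followed by (8), gives

$$\varphi(h(sa))\,\frac{g(s)^{-\rho}-g(sa)^{-\rho}}{\rho}\ \ge\ \psi(h(s))\,g(s)^{\alpha-\rho}\,e^{\alpha d}\,\frac{1-e^{-\rho d}}{\rho}\ \ge\ \psi(h(s))\,g(s)^{\alpha-\rho}\,(e^d-1).\tag{9}$$

The right side has mean zero under $\pi_1$. So $u=-g^{-\rho}$ has nonnegative drift under $\bar\pi$.

The values of $g^{-\rho}$ at failure and at success are

$$A=\Big(\frac{1-q_1}{\varepsilon}\Big)^\rho>1,\qquad B=\Big(\frac{q_1}{1-\varepsilon}\Big)^\rho<1.$$

Lemma 2 gives $1-\bar q\le(1-B)/(A-B)+\nu_\delta$. The fraction is at most $\varepsilon^\rho$ precisely when

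$$(1-q_1)^\rho+(1-\varepsilon^\rho)\Big(\frac{q_1}{1-\varepsilon}\Big)^\rho\ge1 .$$

This holds because the left side is concave in $q_1$ and equals $1$ at both $q_1=0$ and $q_1=1-\varepsilon$.

For the third implication after Theorem 2, use (9) with $\pi_1=\pi$, $g=P'/P$ and $\psi=1$. Random environment transitions leave $g$ unchanged. So $g^{-\rho}$ is a nonnegative supermartingale starting at $1$, and it reaches $\varepsilon^{-\rho}$ with probability at most $\varepsilon^\rho$.

*Matching tasks.* Put weight $\alpha$ at $q_M=1-\varepsilon$ and the rest at $q_1=p$, so that $\varphi(h)=h^\alpha$. Fix $r>\rho_+$ and a small $\eta>0$ with $\eta<\min(\delta,\log(1/\varepsilon))$. Let the children of $h$ be

$$\min(e^\delta h,\lambda_+)\qquad\text{and}\qquad\max(e^{-\eta}h,\lambda_-).$$

This bounded martingale converges, and every step that does not absorb it changes $\log h$ by at least $\eta$. So it is absorbed almost surely, and defines a task with $\nu_\delta=0$.

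For small $p$, the interval $\mathcal I=[e^\eta\lambda_-,e^{-\delta}\lambda_+]$ contains $1$. On $\mathcal I$, the drift of $-h^{-r}$ under $\bar\pi$ has the sign of

$$(1-e^{-\eta})\,e^{\alpha\delta}\,\frac{1-e^{-r\delta}}r+(e^\delta-1)\,e^{-\alpha\eta}\,\frac{1-e^{r\eta}}r=\eta\delta\Big(e^{\alpha\delta+\Lambda(-r\delta)}-e^{\Lambda(\delta)}\Big)+O(\eta^2).$$

This expression does not depend on $p$. Since $r>\rho$, it is negative for small $\eta$. Thus $h^{-r}$ is a submartingale until $h$ leaves $\mathcal I$. If $m$ is the probability of leaving $\mathcal I$ downwards, optional stopping gives

$$1\le m\,\lambda_-^{-r}+(e^{-\delta}\lambda_+)^{-r}.$$

As $p\to0$ we have $\lambda_-\to\varepsilon$ and $\lambda_+\to\infty$, so $\liminf m\ge\varepsilon^r$.

After a downward exit, the agent either has failed already or fails at the next step unless it moves up. The odds of moving up are at most $(1-e^{-\eta})e^{\alpha(\delta+\eta)}/(e^\delta-1)=O(\eta)$. Hence

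$$\limsup_{p\to0}\bar q\le1-\varepsilon^r(1-O(\eta)).$$

Letting $\eta\to0$ and then $r\downarrow\rho_+$ shows that the infimum is $1-\varepsilon^{\rho_+}$. The statement with the outcomes exchanged follows as in Step D.

*Optimality of $\kappa(\delta)$ in Theorem 1.* Given $\kappa'<\kappa(\delta)$, choose $\alpha\in(0,1)$ with $\frac12+\kappa'<\alpha<\alpha^\star(\delta)$. By (2), the lower bound with $\kappa'$ tends to $1-\varepsilon^{2(\alpha-\kappa')-1}>0$ as $p\to0$. But $\rho_+=0$, so the tasks above make $\limsup_{p\to0}\bar q$ arbitrarily small. □

**F. Proof of Theorem 3.** Write $\lambda=\lambda_+$ and take $u=1-W$, where

$$W(h)=\exp\Big(-\int_{\lambda_-}^h\frac{\varphi(\lambda)\,dz}{\varphi(z)(\lambda-z)}\Big),\qquad W(\lambda)=0 .$$

Condition (7) becomes

$$\varphi(y)\Big(1-\frac{W(y)}{W(h)}\Big)\ \ge\ \varphi(\lambda)\,\frac{y-h}{\lambda-h}.\tag{10}$$

This is an equality at $y=\lambda$. For $y<\lambda$, let $L$ be the affine function that agrees with $\varphi$ at $y$ and $\lambda$. By concavity, $\varphi\le L$ to the left of $y$, and $\varphi\ge L>0$ on $[y,\lambda]$. So, for either order of $h$ and $y$,

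$$\int_h^y\frac{\varphi(\lambda)\,dz}{\varphi(z)(\lambda-z)}\ \ge\ \int_h^y\frac{L(\lambda)\,dz}{L(z)(\lambda-z)}=\log\frac{L(y)(\lambda-h)}{L(h)(\lambda-y)}.$$

The left side of (10) is therefore at least

$$L(y)-L(h)\,\frac{\lambda-y}{\lambda-h}=L(\lambda)\,\frac{y-h}{\lambda-h},$$

as required. Lemma 2 with $\nu=0$ gives $\bar q\ge1-W(1)$. By (6) and $\varphi(\lambda)=\prod_kq_k^{w_k}/q_1$,

$$-\log W(1)=\int_0^1\prod_k(q_k/D_k)^{w_k}\,dt,$$

which is the stated lower bound.

To approach it, take an equally spaced grid $1=h_0>\dots>h_H=\lambda_-$, and let the children of $h_i$ be $\lambda$ and $h_{i+1}$. By (4) and (5),

$$1-\bar q=\prod_{i<H}\Big(1+\frac{(h_i-h_{i+1})\,\varphi(\lambda)}{(\lambda-h_i)\,\varphi(h_{i+1})}\Big)^{-1}\longrightarrow W(1)\qquad(H\to\infty).$$

Exchanging success and failure gives the supremum. □

**G. Proof of Corollary 1.** The substitution $v=pt/(1-p+pt)$ gives $Q(w)=F(p)$ for any real weights summing to one.

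Suppose the resolution is at most $r$. By (1), every history is $Cr$-regular, where $C$ depends only on the gains. On the subtree below any history $s$, Assumptions 1 and 2 hold with the same gains and with $V(s)$ in place of $p$. Theorem 1 therefore places the new value $\bar V(s)$ between $F^-(V(s))$ and $F^+(V(s))$, where $F^\pm$ use the weights $w^\pm$. When $V(s)\in\{0,1\}$, this holds by Lemma 1.

As $r\to0$, both $F^\pm$ converge uniformly to $F$. Hence $\sup_s|\bar V(s)-F(V(s))|\to0$. Since $F$ is Lipschitz, the new resolution also tends to zero. The new agent terminates almost surely by Lemma 1, so induction on the rounds proves the first claim.

Since $\Phi(0)=1$ and $\Phi(1)=e^{\bar\beta}$,

$$G_{\rm hard}=\log F'(0)=-\log\int_0^1\Phi^{-2},\qquad G_{\rm easy}=-\log F'(1)=2\bar\beta-G_{\rm hard}.$$

For $v\in(0,1)$, the map $\beta\mapsto\log(1-v+ve^\beta)$ is strictly convex. So $\Phi(v)\ge1+(e^{\bar\beta}-1)v$, strictly unless all gains are equal. Integration gives $\int_0^1\Phi^{-2}\le e^{-\bar\beta}$, with the same equality case. If all gains are nonnegative, then $\Phi\le e^{\bar\beta}$, which gives $G_{\rm hard}\le2\bar\beta$. □
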